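# Survival Odds Weights for the Linear Hazard Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Focussed model selection in Aalen's linear hazard model rests on the idea that leaving out covariates lowers the variance of an estimated cumulative hazard. We ask for which least squares weights this is true, in terms of large-sample variances and with censoring independent of life-times and covariates. For the usual unweighted estimator the variance has a closed form, which shows that the idea can fail even among correct models. Among weights that are continuous functions of an individual's survival probabilities at the current time and at the focus time, exactly one, up to scale, makes it always true: the conditional odds of surviving to the focus time. We also find all weights of this type that never give larger variance than the unweighted estimator. They form a chain, with the odds weights as its best member. One consequence is that, without censoring and with bounded covariates and hazard ratios, Aalen's estimator is never more precise than a regression of survival status that ignores the times of death. A parallel classification is given for a class of gliding windows with continuous kernels. Under the same boundedness conditions, estimating the weights costs nothing to first order.

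**Keywords and phrases:** Aalen's linear model, covariate selection, focussed information criterion, Greenwood's formula, log-binomial regression, weighted least squares

## 1. Introduction: Do Fewer Covariates Mean Less Variance?

Let $(T_i,\delta_i,x_i)$, $i=1,\ldots,n$, be censored survival data with covariate vectors of length $r$. In the model of Aalen (1980) an individual with covariates $x$ has hazard rate $x^\top\alpha(u)$. With $A(t)=\int_0^t\alpha(u)\,du$, the cumulative hazard and survival function are
$$H(t\mid x)=x^\top A(t)\quad\text{and}\quad S(t\mid x)=\exp\{-H(t\mid x)\}.$$

Hjort (2008) constructed a focussed information criterion (FIC) for choosing the set $I\subset\{1,\ldots,r\}$ of covariates to use when estimating $H(t\mid x)$ at a given $(t,x)$. It weighs a squared bias against a variance $\mathrm{var}(I,t)$, which is understood to grow with $I$. This would give each submodel a tolerance radius within which it beats the full model.

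The estimators in that paper use unweighted, or vanilla, least squares. Counting process noise is heteroskedastic, so there is no Gauss–Markov theorem to guarantee that their variances are ordered. We ask which weights do guarantee it. Call a weighting rule *monotone* if enlarging $I$ never lowers the variance, and *safe* if it never gives larger variance than the vanilla weights. The answers involve
$$o(u,x)=\frac{S(u\mid x)}{S(t\mid x)}-1, \tag{1}$$
the odds that an individual alive at $u$ dies before the focus time $t$. With censoring independent of life-times and covariates, and under the conditions of Section 2, we show the following.

* The vanilla weights are not monotone.
* Among continuous functions of $S(u\mid x)$ and $S(t\mid x)$, the only monotone weight is $1/o$, up to scale.
* In the same class the safe weights are, up to scale, the constant and $1/(\lambda+o)$ for $\lambda\ge0$. Their variances are nondecreasing in $\lambda$.
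* Without censoring, the variances for $\lambda=0$ and $\lambda=1$ are attained by estimators that only use who is alive at time $t$. These therefore dominate Aalen's estimator.

The closest earlier work is that of Huffer and McKeague (1991). The weights $1/\{x^\top\alpha(u)\}$ minimise the variance, and they estimate these by smoothing with a bandwidth that tends to zero. The extra variability this brings is a reason why vanilla weights remain the default; see Hjort and Stoltenberg (2021, Section 2.2) and Gandy and Hjort (2009, Section 6). No weights can improve on the Huffer–McKeague limit. What we add is a guarantee that holds with no bandwidth at all, or at every fixed bandwidth, together with a description of the weights that carry it. Reciprocals of moving averages of the hazard do not carry it.

In ordinary linear regression it is known that irrelevant regressors can lower the least squares variance under heteroskedasticity (Jun and Pinkse, 2009). One can also protect oneself against poor weights by minimising an estimated variance over a family of estimators that includes the unweighted one (DiCiccio, Romano and Wolf, 2019; Chaudhuri and Renault, 2023). The inequalities below involve no such minimisation. They can fail at individual time points, and emerge only after integration over time.

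Section 2 sets up the weighted estimators. Section 3 evaluates the vanilla variance, and Section 4 compares it with that of the odds weights. The classification is proved in Section 5, and its counterpart for gliding windows in Section 6. Section 7 treats estimated weights, and Section 8 collects some concluding remarks.

## 2. Weighted Estimators in Submodels

The focus $(t,x)$ is fixed. We write $X$ for a random covariate vector, $\mathrm E_*$ for expectation over $X$, and $X_I$ for the components in $I$. The complement of $I$ is $II$, and matrix blocks are numbered 0 for $I$ and 1 for $II$. Throughout we assume:

**(A)** Individuals are i.i.d., and $\mathrm E_*XX^\top$ is finite and invertible. The function $\alpha$ is integrable on $[0,t]$, with $X^\top\alpha\ge0$. The censoring times $C_i$ are independent of life-times and covariates, and $C(u)=\Pr\{C_i\ge u\}$ has $C(t)>0$.

Where indicated, we also assume bounded covariates and hazard ratios:

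**(B)** $X$ is bounded, and $h_0(u)\le X^\top\alpha(u)\le c\,h_0(u)$ on $[0,t]$, for a constant $c$ and a positive integrable function $h_0$.

Neither condition asks for smoothness of $\alpha$.

Let $N_i$ and $Y_i$ be the counting and at-risk processes, with martingales given by $dM_i=dN_i-Y_ix_i^\top dA$. For positive weights $k_i(u)$ put
$$f_i(u)=x_I^\top\Big\{n^{-1}\sum_{j=1}^nY_j(u)k_j(u)x_{j,I}x_{j,I}^\top\Big\}^{-1}x_{i,I}\,k_i(u). \tag{2}$$
The weighted estimator in submodel $I$ and its noise term are
$$\widetilde H_{I,k}(t\mid x)=n^{-1}\sum_{i=1}^n\int_0^tf_i\,dN_i
\quad\text{and}\quad Z_n=n^{-1/2}\sum_{i=1}^n\int_0^tf_i\,dM_i .$$
The error $\sqrt n(\widetilde H_{I,k}-H)$ is $Z_n$ plus a bias term. The latter vanishes when the submodel is correct, that is, when $A_{II}=0$ on $[0,t]$.

For deterministic weights $k_i(u)=k(u,x_i)$, the variance associated with $Z_n$ is the sandwich integral
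$$\mathrm{var}_k(I,t)=x_I^\top\int_0^tG_{00}^{-1}\,dJ_{00}\,G_{00}^{-1}\,x_I ,$$
where $G=C\,\mathrm E_*(SkXX^\top)$ and $dJ=C\,\mathrm E_*(Sk^2XX^\top X^\top dA)$. For $k=1$ this is Hjort's $\mathrm{var}(I,t)$. By "variance" we always mean this quantity.

It is convenient to work with
$$\Gamma_u=1/S(u\mid X)\quad\text{and}\quad R_u=\Gamma_u/k(u,X).$$
Call a positive function $R$ of $X$ *admissible* if $\mathrm E_*|X_I|^2/R<\infty$. For such $R$ define
$$\psi_I(R)=x_I^\top\{\mathrm E_*X_IX_I^\top/R\}^{-1}x_I,\qquad
w_R=x_I^\top\{\mathrm E_*X_IX_I^\top/R\}^{-1}X_I/R .$$
Let $\nu$ be the measure on $[0,t)$ with $\nu[0,u)=1/C(u)$ for $u>0$. It has mass at least one at zero, and without censoring it is the unit mass there. With a dot denoting a time derivative, we have $Sk=1/R$ and $Sk^2X^\top\alpha=\dot\Gamma/R^2$. Tonelli's theorem then gives
$$\mathrm{var}_k(I,t)=\int_0^t\frac{\mathrm E_*w_{R_u}^2\dot\Gamma_u}{C(u)}\,du=\int U_k(v)\,\nu(dv),
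\qquad U_k(v)=\int_v^t\mathrm E_*w_{R_u}^2\dot\Gamma_u\,du. \tag{3}$$
Multiplying the weights by a function of $u$ alone changes nothing.

Part (a) of the following lemma is the Gauss–Markov theorem. The superadditivity in (b) is a form of the series–parallel inequality of Anderson and Duffin (1969).

**Lemma 1.** *For admissible functions the following hold.*

*(a) $\psi_I(R)$ is the minimum of $\mathrm E_*w^2R$ over functions $w$ of $X$ with $\mathrm E_*wX_I=x_I$. The unique minimiser is $w_R$.*

*(b) $\psi_I\le\psi_{I'}$ when $I\subset I'$. Also, $\psi_I$ is positively homogeneous and*
$$\psi_I\Big(\int R_y\,\mu(dy)\Big)\ge\int\psi_I(R_y)\,\mu(dy) \tag{4}$$
*for positive measures $\mu$. In particular $\psi_I$ is concave. The equality $\psi_I(R+R')=\psi_I(R)+\psi_I(R')$ requires $w_R=w_{R'}$ almost surely.*

*(c) Let $R_u$ be absolutely continuous in $u\in[v,v']$, and either nondecreasing for all $X$ or nonincreasing for all $X$. Then*
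$$\psi_I(R_{v'})-\psi_I(R_v)=\int_v^{v'}\mathrm E_*w_{R_u}^2\dot R_u\,du. \tag{5}$$

*Proof.* The function $w_R$ satisfies the constraint in (a). Any $w$ that does so has $\mathrm E_*ww_RR=\psi_I(R)$, so that
$$\mathrm E_*w^2R=\psi_I(R)+\mathrm E_*(w-w_R)^2R .$$
This proves (a). Enlarging $I$ adds constraints, which gives the first claim in (b). For (4), use the minimiser belonging to the left side as a competitor for each $R_y$. Uniqueness of minimisers gives the condition for equality.

For (c), let $B(u)=\mathrm E_*X_IX_I^\top/R_u$. Monotonicity of $R_u$ justifies Fubini's theorem, so $B$ is absolutely continuous with $\dot B=-\mathrm E_*X_IX_I^\top\dot R_u/R_u^2$. Now use that $B^{-1}$ has derivative $-B^{-1}\dot BB^{-1}$. ∎

By (a), the smallest possible value of (3) is
$$\mathrm{var}_{\rm opt}(I,t)=\int_0^t\psi_I(\dot\Gamma_u)\,\frac{du}{C(u)},$$
provided $\dot\Gamma_u$ is admissible. It is attained by the Huffer–McKeague weights, for which $R_u=\dot\Gamma_u$.

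## 3. Exact Variance Calculations

For the vanilla weights $R_u=\Gamma_u$, so (5) evaluates the integral in (3). Write $K(u)=\mathrm E_*S(u\mid X)XX^\top$.

**Theorem 1.** *Under (A),*
$$\mathrm{var}(I,t)=\int x_I^\top\{K_{00}(t)^{-1}-K_{00}(v)^{-1}\}x_I\,\nu(dv).$$
*Without censoring this equals $x_I^\top\{K_{00}(t)^{-1}-K_{00}(0)^{-1}\}x_I$. In that case $\mathrm{var}(I,t)\le\mathrm{var}({\rm full},t)$ holds for all $x\in\mathbb R^r$ if and only if $K_{10}K_{00}^{-1}$ takes the same value at times $0$ and $t$.*

*Proof.* By (5), $U_k(v)=\psi_I(\Gamma_t)-\psi_I(\Gamma_v)$ for $k=1$, which gives the formula.

Let $b_I(u)=K_{10}(u)K_{00}(u)^{-1}x_I-x_{II}$, which is the bias function of Hjort (2008). Block inversion shows that
$$x^\top K(u)^{-1}x-x_I^\top K_{00}(u)^{-1}x_I=b_I(u)^\top\{K(u)^{-1}\}_{11}b_I(u).$$
Without censoring, therefore,
$$\mathrm{var}({\rm full},t)-\mathrm{var}(I,t)
=b_I(t)^\top\{K(t)^{-1}\}_{11}b_I(t)-b_I(0)^\top\{K(0)^{-1}\}_{11}b_I(0). \tag{6}$$
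If the two values of $K_{10}K_{00}^{-1}$ agree, then $b_I(t)=b_I(0)$, and (6) is nonnegative because $K(t)^{-1}\ge K(0)^{-1}$. If they differ, choose $x$ with $b_I(t)=0\ne b_I(0)$. Then (6) is negative. ∎

With only an intercept and no censoring, the theorem reduces to the Greenwood variance $1/S(t)-1$. The left side of (6) is the squared tolerance radius of Hjort (2008, Section 3).

Hjort proposed independent $\mathrm{Gamma}(a_j,b_j)$ covariates as a test case, and worked out the variance integrand for constant regressor functions. Theorem 1 evaluates the integral for arbitrary nonnegative ones. With $y_j=\{b_j+A_j(u)\}x_j$, inverting the diagonal-plus-rank-one matrix $K_{00}(u)$ gives
$$x_I^\top K_{00}(u)^{-1}x_I=\prod_{l=1}^r\Big\{1+\frac{A_l(u)}{b_l}\Big\}^{a_l}
\Big\{\sum_{j\in I}\frac{y_j^2}{a_j}-\frac{(\sum_{j\in I}y_j)^2}{1+\sum_{j\in I}a_j}\Big\}.$$

**Example.** Take two independent unit exponential covariates, $\alpha=(1,0)^\top$, $t=1$ and no censoring. For the average individual $x=(1,1)^\top$,
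$$\mathrm{var}(\{1\},t)=7/2\quad\text{and}\quad\mathrm{var}({\rm full},t)=10/3 .$$
Removing a covariate that has no effect makes the estimator worse.

## 4. The Odds Weights

Without censoring the vanilla variance depends on the regressor functions only through $A(t)$. This suggests that the estimator gains little from knowing when the deaths occur. To make this precise, and to cover censoring as well, consider
$$k_\lambda(u,x)=\frac1{\lambda+o(u,x)}\quad\text{for }\lambda\ge0,$$
with $o$ as in (1), and write $\mathrm{var}_\lambda$ for the resulting variance. Thus $k_0$ is the conditional odds and $k_1$ the conditional probability of surviving to $t$. When $\lambda=0$ we assume that $\mathrm E_*|X_I|^2/o(u,X)<\infty$ and $o(u,X)>0$ for $u<t$, for the index sets involved. This holds under (B).

**Theorem 2.** *Under (A) and this proviso, for $0\le\lambda\le\lambda'$,*
$$\mathrm{var}_\lambda(I,t)\le\mathrm{var}_{\lambda'}(I,t)\le\mathrm{var}(I,t).$$
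*The last inequality is strict unless*
$$S(t\mid X)\,x_I^\top K_{00}(t)^{-1}X_I=x_I^\top K_{00}(0)^{-1}X_I\quad\text{almost surely.} \tag{7}$$
*Furthermore*
$$\mathrm{var}_0(I,t)=\int\psi_I(\Gamma_t-\Gamma_v)\,\nu(dv), \tag{8}$$
*and this is nondecreasing in $I$.*

*Proof.* Put $\theta=1-\lambda$, so that $R_u=\Gamma_t-\theta\Gamma_u$. Fix $v<t$. The function $\varphi(\theta)=\psi_I(\Gamma_t-\theta\Gamma_v)$ is concave by Lemma 1(b). For $\theta\ne0$ we have $\dot\Gamma_u=-\dot R_u/\theta$, and (5) gives
$$U_{k_\lambda}(v)=\frac{\varphi(\theta)-(1-\theta)\varphi(0)}{\theta}
=\varphi(0)+\frac{\varphi(\theta)-\varphi(0)}{\theta}. \tag{9}$$
For $\theta=1$ we integrate up to $v'<t$ and let $v'\to t$, using
$$\psi_I(\Gamma_t-\Gamma_{v'})\le\mathrm E_*w_{\Gamma_t}^2(\Gamma_t-\Gamma_{v'})\to0 .$$
For $\theta=0$, direct integration gives (9) with the last fraction replaced by $-\mathrm E_*w_{\Gamma_t}^2\Gamma_v$. By Lemma 1(a) this is the slope of a supporting line of $\varphi$ at zero. Concavity now shows that (9) is nonincreasing in $\theta$, and hence nondecreasing in $\lambda$.

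For $\theta<0$, superadditivity gives $\varphi(\theta)\ge\varphi(0)-\theta\psi_I(\Gamma_v)$. Hence
$$U_{k_\lambda}(v)\le\psi_I(\Gamma_t)-\psi_I(\Gamma_v),$$
first for $\lambda>1$ and then, by monotonicity, for all $\lambda$. The right side is the vanilla value. Integration against $\nu$ proves the inequalities.

If the last inequality is an equality for some $\lambda'$, it is so for some $\lambda'>1$. Since $\nu$ has an atom at zero, there is then equality in the superadditivity at $v=0$. Lemma 1(b) gives $w_{\Gamma_t}=w_{\Gamma_0}$, which is (7). Finally, (9) at $\theta=1$ gives (8), and Lemma 1(b) gives its monotonicity in $I$. ∎

The case (7) is exceptional. Suppose that $x_I\ne0$, that the covariates other than an intercept have a joint density, and that $S(t\mid X)$ is not constant. Then (7) would make a nonconstant exponential function a ratio of two affine functions, which is impossible.

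**Corollary.** *Assume (A), (B) and no censoring. Let $\widehat a_1$ and $\widehat a_0$ be consistent roots of, respectively,*
$$\sum_{i=1}^nx_i\{Y_i(t)-e^{-x_i^\top a}\}=0
\quad\text{and}\quad
\sum_{i=1}^nx_i\,\frac{Y_i(t)-e^{-x_i^\top a}}{1-e^{-x_i^\top a}}=0 .$$
*Then $\sqrt n\{x^\top\widehat a_\lambda-H(t\mid x)\}\to_d\mathrm N(0,\mathrm{var}_\lambda({\rm full},t))$ for $\lambda=0,1$. Both limit variances are at most that of Aalen's estimator, and strictly smaller unless (7) holds for the full model.*

*Proof.* These are the Poisson and binomial score equations for a log-linear regression of $Y_i(t)$ on $x_i$. By (B) the summands and their first two derivatives are bounded near $a=A(t)$. Consistent roots therefore exist and have normal limits with the sandwich variances (van der Vaart, 1998, Theorems 5.41 and 5.42). With $S=S(t\mid X)$ these variances are
$$x^\top K(t)^{-1}\,\mathrm E_*\{S(1-S)XX^\top\}\,K(t)^{-1}x=\mathrm E_*w_{\Gamma_t}^2(\Gamma_t-1)=U_{k_1}(0)$$
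and
$$x^\top\{\mathrm E_*XX^\top S/(1-S)\}^{-1}x=\psi_{\rm full}(\Gamma_t-1)=U_{k_0}(0).$$
Now apply Theorem 2. ∎

In the example of Section 3, the variances for $I=\{1\}$ are as follows.

| Weights | Variance |
|---|---|
| vanilla | $7/2=3.50$ |
| $k_1$ | $76/27\approx2.81$ |
| $k_0$ | $1/\{2\zeta(3)-2\}\approx2.47$ |
| optimal | $7/3\approx2.33$ |

The small gap between the last two rows reflects a general bound.

**Proposition 1.** *Assume (A) and (B), and let $\alpha$ be constant in time. If $H(t\mid X)$ takes its values in an interval of length $L$, then*
$$\mathrm{var}_0(I,t)\le\exp(L^2/48)\,\mathrm{var}_{\rm opt}(I,t).$$

*Proof.* Fix $v<t$ and put $\eta=(t-v)X^\top\alpha$, which lies within $L/2$ of a constant $\eta_0$. Let $p_\eta$ be the probability density on $[v,t]$ proportional to $\exp\{\eta(u-v)/(t-v)\}$. Then $\dot\Gamma_u=(\Gamma_t-\Gamma_v)p_\eta(u)$.

The function $\bar w=\int_v^tp_{\eta_0}(u)\,w_{\dot\Gamma_u}\,du$ satisfies the constraint of Lemma 1(a). By the Cauchy–Schwarz inequality,
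$$\bar w^2(\Gamma_t-\Gamma_v)\le\int_v^t\frac{p_{\eta_0}^2}{p_\eta}\,du\;\int_v^tw_{\dot\Gamma_u}^2\dot\Gamma_u\,du .$$
The first factor equals $\exp\{\Lambda(\eta)+\Lambda(2\eta_0-\eta)-2\Lambda(\eta_0)\}$, where
$$\Lambda(\eta)=\log\frac{e^\eta-1}{\eta}=\frac\eta2+\sum_{j\ge1}\log\Big\{1+\frac{\eta^2}{(2\pi j)^2}\Big\}.$$
Since $\Lambda''\le\sum_j2/(2\pi j)^2=1/12$, this factor is at most $\exp(L^2/48)$. Take expectations, integrate against $\nu$, and use (8). ∎

For $L\le1$ the odds weights are thus within about 2.1 percent of the optimum, for any number of covariates and any amount of censoring. The vanilla weights obey no such bound. With one positive covariate, no censoring and $\alpha t\to0$, the ratio $\mathrm{var}/\mathrm{var}_{\rm opt}$ tends to $\mathrm E_*X\,\mathrm E_*X^3/(\mathrm E_*X^2)^2$. This is unbounded over two-point distributions.

## 5. The Monotone and the Safe Weights

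By a *rule* we mean a prescription that gives positive weights $k(\cdot,x)$ on $(0,t)$ as a function of the individual's own survival curve $S(\cdot\mid x)$ on $[0,t]$. A rule is *monotone* if
$$\mathrm{var}_k(I,t)\le\mathrm{var}_k(I',t)\quad\text{whenever }I\subset I',$$
and *safe* if
$$\mathrm{var}_k(I,t)\le\mathrm{var}(I,t)\quad\text{for all }I.$$
In both cases this is required for every $r$, every $x\in\mathbb R^r$, and every model satisfying (A) and (B).

We test rules on designs with finitely many groups. All candidate models compared in these designs are correct, so misspecification plays no part in the negative results.

Let $\Gamma_1(\cdot),\ldots,\Gamma_p(\cdot)$ be absolutely continuous curves starting at 1, with derivatives bounded away from zero and infinity. Let $R_j(u)$ be the value of $R_u$ that the rule gives for the survival curve $1/\Gamma_j$. Let $\mathcal A'\subset\mathcal A$ be nonempty affine subspaces of $\mathbb R^p$. Describe $\mathcal A'$ by linearly independent equations, written together as $\sum_j\omega_j\xi_j=\xi$, in such a way that a subset of them describes $\mathcal A$.

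Take $X=(e_J,\sigma\xi_J)$, where $J$ is uniform on $\{1,\ldots,p\}$, $e_j$ is the $j$th unit vector, and $\sigma$ is an independent fair sign. Give the $j$th group indicator the regressor function $\dot\Gamma_j/\Gamma_j$, and give the other covariates no effect. The focus is $x=(e_1,\xi)$. The full model corresponds to $\mathcal A'$. The submodel corresponding to $\mathcal A$ keeps all group indicators and the covariates belonging to the equations for $\mathcal A$.

The sign $\sigma$ makes $\mathrm E_*X_IX_I^\top/R_u$ block diagonal. For the submodel we get $w_{R_u}=p\{1(J=1)+\sigma\omega_J(u)\}$, where
$$\omega(u)\ \text{ minimises }\ \sum_jR_j(u)\omega_j^2\ \text{ over }\mathcal A .$$
Consequently
$$U_k(v)=p\{\Gamma_1(t)-\Gamma_1(v)\}+p\,W_k(\mathcal A,v),\qquad
W_k(\mathcal A,v)=\int_v^t\sum_j\omega_j(u)^2\,d\Gamma_j(u). \tag{10}$$
The same holds for the full model with $\mathcal A'$ in place of $\mathcal A$. The first term depends on neither the weights nor the candidate model.

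**Lemma 2.** *Let $0\le s<t$ and $a\in\mathbb R^p$. Suppose either that the rule is safe and $\sum_ja_j\Gamma_j$ is zero on $[s,t]$, or that the rule is monotone and $\sum_ja_j\Gamma_j$ is constant on $[s,t]$. Then $\sum_ja_jR_j(u)=0$ for almost every $u\in[s,t]$.*

*Proof.* Let $\mathbf 1$ be the vector of ones, and take $\mathcal A=\{a+c\mathbf 1:c\in\mathbb R\}$ and $\mathcal A'=\{a\}$. The minimiser over $\mathcal A$ is $a+c(u)\mathbf 1$, with
$$c(u)=-\sum_ja_jR_j(u)\Big/\sum_jR_j(u).$$
In both cases $\sum_ja_j\dot\Gamma_j=0$ almost everywhere on $[s,t]$, so that
$$W_k(\mathcal A,s)=\int_s^t\sum_ja_j^2\,d\Gamma_j+\int_s^tc(u)^2\sum_jd\Gamma_j(u). \tag{11}$$
The first term on the right is $W_k(\mathcal A',s)$. If $\sum_ja_j\Gamma_j=0$ on $[s,t]$, it is also the vanilla value of $W(\mathcal A,s)$, since $R_j=\Gamma_j$ then gives $c=0$.

Now censor only at time $s$, so that $\nu$ is a unit mass at zero plus a mass $z$ at $s$. Divide the assumed variance inequality by $z$ and let $z\to\infty$. This shows that $W_k(\mathcal A,s)$ is at most the first term of (11). Hence $c=0$ almost everywhere on $[s,t]$. ∎

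Aalen's estimator is unaffected by increasing transformations of the time axis. A rule with the same invariance can depend on a continuous, strictly decreasing survival curve only through $S(u\mid x)$ and $S(t\mid x)$, since two curves that agree in these values are time changes of each other. This motivates the class in the next theorem.

**Theorem 3.** *Let $k(u,x)$ be a fixed positive continuous function of the pair $(S(u\mid x),S(t\mid x))$, on the region $1>S(u\mid x)>S(t\mid x)>0$.*

*(a) The rule is safe if and only if it is constant or a constant multiple of $k_\lambda$ for some $\lambda\ge0$.*

*(b) The rule is monotone if and only if it is a constant multiple of $k_0$.*

*In particular, the monotone rule has the smallest variance of all safe rules in this class, in every model.*

*Proof.* Sufficiency and the last sentence follow from Theorem 2.

For necessity write $R_u=\rho(\Gamma_u,\Gamma_t)$, with $\rho$ positive and continuous on $\{(y,y'):1<y<y'\}$. Take finitely many points $(y_j,y_j')$ in this region. Put $s=t/2$, and let $\Gamma_j$ interpolate linearly between the values $1,y_j,y_j'$ at times $0,s,t$.

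Suppose the rule is safe. If $\sum_ja_j(y_j,y_j')=(0,0)$, then $\sum_ja_j\Gamma_j=0$ on $[s,t]$. Lemma 2 and continuity as $u\downarrow s$ give $\sum_ja_j\rho(y_j,y_j')=0$. Thus $\rho$ respects every linear relation between its arguments, and is the restriction of a linear function,
$$\rho(y,y')=\beta(y'-y)+\beta'y .$$
Positivity forces $\beta,\beta'\ge0$, not both zero. Hence $k=1/(\beta o+\beta')$, which proves (a).

Suppose the rule is monotone. The same argument applies whenever $\sum_ja_j(y_j'-y_j)=0$. Hence $\rho(y,y')=\beta(y'-y)$, which proves (b). ∎

**Remark.** Lemma 2 also rules out the moving average weights $1/\{H(u\mid x)-H(u-\ell\mid x)\}$ with fixed bandwidth $\ell\in(0,t)$, however they are defined for $u\le\ell$. They have $R_u=\Gamma_u\log(\Gamma_u/\Gamma_{u-\ell})$. Take $\Gamma_1(u)=e^u$, $\Gamma_2(u)=e^{2u}$ and $\Gamma_3=(\Gamma_1+\Gamma_2)/2$. The log-sum inequality gives $R_3<(R_1+R_2)/2$ on $(\ell,t)$. These weights are therefore neither safe nor monotone, even when computed from the true cumulative hazard.

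## 6. Gliding Windows

Lemma 2 says that for any monotone rule, $R_u$ must be linear in the increments of $\Gamma$ after time $u$, in the almost-everywhere sense stated there. So one should smooth $1/S$ rather than $H$, and the window should look forwards. We accordingly consider rules of the form
$$R_u=\int_u^t\kappa(u,v)\,d\Gamma_v. \tag{12}$$
We assume that $\kappa$ is nonnegative and continuous on $0\le u\le v\le t$, with $\kappa(u,u)=1$.

**Theorem 4.** *(a) The rule (12) is monotone if and only if $\kappa(u,v)=m(v)/m(u)$ for a positive, continuous, nonincreasing function $m$ with $m(0)=1$. In particular, among kernels depending only on $v-u$, the monotone ones are $\exp\{-(v-u)/\ell\}$ for $0<\ell\le\infty$.*

*(b) Write $\mathrm{var}^{m}$ for the variance under such a rule, and assume (A) and (B). If $m_2/m_1$ is nonincreasing, then*
$$\mathrm{var}^{m_2}(I,t)\le\mathrm{var}^{m_1}(I,t)\le\mathrm{var}_0(I,t)\le\mathrm{var}(I,t).$$
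*For $m(u)=e^{-u/\ell}$ the variance decreases to $\mathrm{var}_{\rm opt}(I,t)$ as $\ell\downarrow0$.*

*Proof of sufficiency in (a).* Put $Q_u=\int_u^tm\,d\Gamma=m(u)R_u$, so that $w_{R_u}=w_{Q_u}$. As $u\to t$ we have $\psi_I(Q_u)\le\psi_I(\Gamma_t-\Gamma_u)\to0$. By (5),
$$\int_v^tm(u)\,\mathrm E_*w_{Q_u}^2\dot\Gamma_u\,du=\psi_I(Q_v). \tag{13}$$
Let $\nu_m$ be the positive measure with $\nu_m[0,u)=1/\{m(u)C(u)\}$. Then
$$\mathrm{var}^m(I,t)=\int\psi_I(Q_v)\,\nu_m(dv),$$
which is nondecreasing in $I$ by Lemma 1(b).

*Proof of necessity in (a).* We use (10) with four groups, no censoring, and
$$\mathcal A=\{\omega:\omega_1+\omega_2=1,\ \omega_3+\omega_4=1\},\qquad
\mathcal A'=\{\omega\in\mathcal A:\omega_1=\omega_3\}.$$
For a positive vector $R\in\mathbb R^4$, let $\phi_{\mathcal A}(R)$ and $\phi_{\mathcal A'}(R)$ be the minima of $\sum_jR_j\omega_j^2$ over these two sets. Both are positively homogeneous, and we set them to zero at $R=0$. Both minimisers are continuous in $R$ and have entries in $[0,1]$.

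The minimiser over $\mathcal A$ has $\omega_1=R_2/(R_1+R_2)$ and $\omega_3=R_4/(R_3+R_4)$. Hence $D=\phi_{\mathcal A'}-\phi_{\mathcal A}$ is nonnegative, and
$$D(R)=0\quad\text{if and only if}\quad R_1R_4=R_2R_3. \tag{14}$$

Take times $0\le u_1<\cdots<u_q<t$ and positive vectors $g_1,\ldots,g_q\in\mathbb R^4$. Let the vector of the four curves have derivative
$$\varepsilon\mathbf 1+\varepsilon^{-1}\sum_{l=1}^qg_l\,1(u_l\le u\le u_l+\varepsilon).$$
Put $\kappa_{ll'}=\kappa(u_l,u_{l'})$ and $y_l=\sum_{l'>l}\kappa_{ll'}g_{l'}$. At time $u_l+\varepsilon z$, with $0<z<1$, the vector $R(u)$ tends to $(1-z)g_l+y_l$ as $\varepsilon\to0$. The times outside the $q$ short intervals contribute $O(\varepsilon)$ to $W_k$, because the minimisers are bounded. As in (5), the partial derivatives of $\phi_{\mathcal A}$ are the squared entries of its minimiser. Dominated convergence therefore gives
$$W_k(\mathcal A,0)\to\sum_l\{\phi_{\mathcal A}(g_l+y_l)-\phi_{\mathcal A}(y_l)\},$$
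and likewise for $\mathcal A'$. A monotone rule must thus satisfy
$$\sum_{l=1}^q\{D(g_l+y_l)-D(y_l)\}\ge0. \tag{15}$$
We always choose $g_1$ so that $g_1+y_1$ is a large multiple of $\mathbf 1$. This makes $D(g_1+y_1)=0$.

For $q=2$, (15) reads $(1-\kappa_{12})D(g_2)\ge0$. Choosing $g_2$ with $D(g_2)>0$ shows that $\kappa\le1$.

For $q=3$, take $g_3=\mathbf 1$ and $g_2=(2,4,4,8)-\kappa_{23}\mathbf 1$. By (14) all terms of (15) vanish except $-D(y_1)$, so $D(y_1)=0$. Here
$$y_1=\kappa_{12}(2,4,4,8)+(\kappa_{13}-\kappa_{12}\kappa_{23})\mathbf 1,$$
and (14) becomes
$$2\kappa_{12}(\kappa_{13}-\kappa_{12}\kappa_{23})=0 .$$
By continuity this holds for all $0\le u_1\le u_2\le u_3\le t$.

The kernel is positive in a strip around the diagonal. Splitting an interval into short steps and applying the last identity repeatedly shows that it is positive everywhere. Hence $\kappa(u_1,u_3)=\kappa(u_1,u_2)\kappa(u_2,u_3)$ throughout, and $m=\kappa(0,\cdot)$ has the stated properties. If $\kappa$ depends only on $v-u$, then $m(u+v)=m(u)m(v)$, and $m$ is exponential.

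*Proof of (b).* Let $Q^{(1)}$ and $Q^{(2)}$ belong to $m_1$ and $m_2$. Fix $v$, and let $\mu$ be the positive measure on $[v,t)$ with $\mu[v,u]=m_1(u)/m_2(u)$. Then $\int Q_y^{(2)}\mu(dy)=Q_v^{(1)}$. By (13) and (4),
$$\int_v^tm_1(u)\,\mathrm E_*w_{Q_u^{(2)}}^2\dot\Gamma_u\,du
=\int\psi_I(Q_y^{(2)})\,\mu(dy)\le\psi_I(Q_v^{(1)}).$$
Integration against $\nu_{m_1}$ gives $\mathrm{var}^{m_2}\le\mathrm{var}^{m_1}$. The choice $m\equiv1$ gives $k_0$, so the other two inequalities follow from this one and Theorem 2.

Finally let $m(u)=e^{-u/\ell}$. At every Lebesgue point $u<t$ of $\alpha$ we have $R_u/\ell\to\dot\Gamma_u$ uniformly in $X$. By (B) the ratio between the values of $R_u$ for two individuals is bounded, uniformly in $u$ and $\ell$, and hence so is $w_{R_u}$. Dominated convergence in (3) gives the limit. ∎

**Remark.** Let $F$ be the probability distribution on $[0,t]$ with $F[u,t]=m(u)$. The monotone rules of Theorem 4 are $k=1/o_m$, where
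$$o_m(u,x)=\frac1{m(u)}\int_{[u,t]}\Big[\exp\big\{x^\top(A(v)-A(u))\big\}-1\Big]\,F(dv). \tag{16}$$
This is the odds (1), averaged over a random time horizon in place of $t$.

## 7. Estimating the Weights

Formula (16), which includes (1) as the case $m\equiv1$, involves only cumulative regressor functions. Let $\widehat o_i(u)$ be (16) for individual $i$, with $A(v)-A(u)$ replaced by $\widehat A(v)-\widehat A(u-)$, where $\widehat A$ is the vanilla Aalen estimator in the full model. We use the weights
$$\widehat k_i(u)=1\big/\max\{\lambda_n+\widehat o_i(u),\ \lambda_n/2\} \tag{17}$$
in (2). They are not predictable, so martingale theory does not apply directly.

**Theorem 5.** *Assume (A) and (B). Fix $m$ as in Theorem 4, and let $\lambda_n\to\lambda\in[0,\infty)$ with $\sqrt n\,\lambda_n\to\infty$. With the weights (17),*
$$Z_n\to_d\mathrm N(0,\mathrm{var}_k(I,t)),\quad\text{where }k=1/(\lambda+o_m).$$
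*For a correct submodel, and in particular for the full model, this is the limit distribution of $\sqrt n\{\widetilde H_{I,\widehat k}(t\mid x)-H(t\mid x)\}$. The variance is consistently estimated by $n^{-1}\sum_i\int_0^tf_i^2\,dN_i$.*

*Proof.* We let $c$ denote constants that may change from line to line. Let $\chi(u)$ indicate that the least eigenvalue of $n^{-1}\sum_iY_i(u)x_ix_i^\top$ is at least half that of $C(t)K(t)$. This process is predictable. Since the matrix decreases in $u$, the law of large numbers at $u=t$ shows that $\chi=1$ on $[0,t]$ with probability tending to one. We may therefore insert the factor $\chi$ in all integrands. Doob's inequality then gives
$$\varepsilon_n=\sup_{u\le t}|\Delta(u)|=O_p(n^{-1/2}),\quad\text{where }\Delta=\widehat A-A.$$

Put $d(u)=\lambda_n+\int_u^th_0$. By (B), and since $m(t)>0$, the quantity $\lambda_n+o_m(u,x_i)$ lies between two fixed positive multiples of $d(u)$. The errors $e_i(u)=\widehat o_i(u)-o_m(u,x_i)$ satisfy, uniformly in $i$ and $u$,
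$$e_i(u)=\frac1{m(u)}\int_{[u,t]}e^{x_i^\top\{A(v)-A(u)\}}x_i^\top\{\Delta(v)-\Delta(u-)\}\,F(dv)+O(\varepsilon_n^2).$$
In particular $|e_i(u)|\le c\varepsilon_n=o_p(\lambda_n)$, so the truncation in (17) is inactive with probability tending to one.

Consider (2) with the weights $1/\{\lambda_n+o_m(u,x_j)+se_j(u)\}$, as a function of $s\in[0,1]$. Its value at $s=1$ is $f_i(u)$, and we denote its value at $s=0$ by $f_i^0(u)$. After all weights are multiplied by $d(u)$, which leaves (2) unchanged, they are bounded away from zero and infinity. Their first two derivatives in $s$ are then bounded by $c\varepsilon_n/d(u)$ and $c\varepsilon_n^2/d(u)^2$. The matrix in (2) has a bounded inverse when $\chi(u)=1$. Taylor's formula therefore gives $|f_i^0|\le c$ and
$$f_i(u)=f_i^0(u)+\int_{[u,t]}g_i(u,v)^\top\{\Delta(v)-\Delta(u-)\}\,F(dv)+O\{\varepsilon_n^2/d(u)^2\}. \tag{18}$$
Here $f_i^0$ and each $g_i(\cdot,v)$ are predictable, and $|g_i|\le c/\lambda_n$. We show that three parts of (18) contribute negligibly to $Z_n$.

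First, the total variation measure $dN_i+Y_ix_i^\top dA$ of $M_i$ has mean at most $c\,h_0(u)\,du$, and $\int_0^th_0/d^2\le1/\lambda_n$. So the remainder in (18) contributes $O_p(\sqrt n\,\varepsilon_n^2/\lambda_n)=o_p(1)$.

Second, the part involving $\Delta(u-)$ is predictable. Its contribution is a local martingale with predictable variation at most $c\varepsilon_n^2/\lambda_n^2=o_p(1)$. It is negligible by Lenglart's inequality.

Third, by Fubini's theorem the part involving $\Delta(v)$ contributes
$$\int\Delta(v)^\top V_n(v)\,F(dv),\quad\text{where } V_n(v)=n^{-1/2}\sum_{i=1}^n\int_0^vg_i(u,v)\,dM_i(u).$$
For each $v$ the integrand defining $V_n(v)$ is predictable, so $\mathrm E|V_n(v)|^2\le c/\lambda_n^2$. The contribution is at most $\varepsilon_n\int|V_n|\,dF=o_p(1)$.

It remains to treat $n^{-1/2}\sum_i\int_0^tf_i^0\,dM_i$, the end value of a martingale with jumps of size $O(n^{-1/2})$. Its predictable variation is
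$$\int_0^tn^{-1}\sum_{i=1}^nY_i(u)f_i^0(u)^2x_i^\top\alpha(u)\,du .$$
For each $u<t$, the function $o_m(u,X)$ is bounded away from zero. The integrand therefore converges in probability to the integrand in (3), by the law of large numbers. It is also bounded by $c\,h_0(u)$, so the predictable variation converges in probability to $\mathrm{var}_k(I,t)$.

By Rebolledo's theorem (Andersen, Borgan, Gill and Keiding, 1993, Section II.5), vanishing jumps and a convergent predictable variation give the normal limit, and the optional variation $n^{-1}\sum_i\int_0^t(f_i^0)^2\,dN_i$ converges to the same variance. Since $\sup_{i,u}|f_i-f_i^0|=O_p(\varepsilon_n/\lambda_n)=o_p(1)$, the last claim follows. ∎

## 8. Concluding Remarks

(1) The weights also change the bias of an incorrect submodel. Our results order the variance terms of the FIC, and for correct models these are the full limiting variances. They do not order the mean squared errors of incorrect models.

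(2) Independence between censoring and covariates cannot be dropped. Take two groups in the design of Section 5, with $\mathcal A=\{\omega:\omega_1+\omega_2=1\}$ and piecewise linear curves that agree on $[0,s]$ but differ at $t$. Censor the second group at $s$ with probability $1-\varepsilon$. After time $s$, this divides both $R_2$ and $d\Gamma_2$ by $\varepsilon$ in the calculation of $W_k$. Then $\omega_2=O(\varepsilon)$ there, both for $k_\lambda$ and for the vanilla weights, and their contributions differ by $O(\varepsilon)$. On $[0,s]$ the vanilla weights are optimal, and $k_\lambda$ loses a fixed amount. By Theorem 3, no nonconstant rule in its class remains safe under covariate-dependent censoring.

(3) The proof of Theorem 4(b) is related to the "be the leader" inequality of online learning (Kalai and Vempala, 2005), run backwards in time. The function $w_{Q_u}$ is the best fixed choice for the discounted noise between $u$ and $t$.

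(4) Theorem 4 assumes a continuous kernel, and so does not cover all monotone rules. The optimal weights, for instance, are monotone but arise only as a limit. Theorem 5 keeps the window fixed and is a first-order result. It does not say how $\lambda_n$ or $\ell$ should be chosen for a given sample size.
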